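# Are independent influences enough for independent mechanism analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) scores a solution of nonlinear ICA by how far its Jacobian columns are from orthogonal. It is motivated by a model in which these columns are drawn independently and isotropically. It is supported by a theorem that the spurious Darmois solution scores worse than an *exactly* orthogonal ground truth. We show that the ranking can reverse in the motivating model.

For an $n\times n$ mixing matrix with i.i.d. Gaussian entries, the true solution has contrast $n/2+o(n)$. Suppose the source density is smooth and log-concave, and the curvature of its logarithm varies by a factor of at most $\kappa$. Then the Darmois solution has contrast between $\frac n2\log 2$ and $\frac n2\log\big(2+2(\sqrt\kappa-1)^2\big)$, up to $o(n)$. For $\kappa\le5/2$ it beats the truth by a margin linear in $n$, while its mean correlation with the sources tends to zero. We also obtain reversals for every $\kappa$ with products of sufficiently many Gaussian matrices, for a nonlinear mixing with white observations, and for rotated-Gaussian solutions with Laplace or logistic sources.

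In the positive direction, if the observed density satisfies the curvature condition and has total correlation $\mathrm{TC}$, the Darmois contrast is at least $n(\mathrm{TC}/n)^{3/2}/(72\kappa^4)$. The exponent $3/2$ is optimal.

## 1 Introduction

Nonlinear independent component analysis (ICA) seeks independent sources $s$ behind observations $x=f(s)$. Independence alone cannot single them out, because the Darmois construction extracts independent components from any smooth positive density [11]. Gresele et al. [10] proposed to choose among solutions with the *IMA contrast*, which vanishes when the influences $\partial f/\partial s_i$ are orthogonal. They proved that Darmois solutions have positive contrast whenever the observations are dependent. For conformal mixings they proved an analogous result for rotated-Gaussian solutions.

Orthogonality is meant as an idealisation. The underlying idea is that Nature picks the influences independently from an isotropic prior, which makes them nearly orthogonal when $n$ is large [10, §4.1]. The true contrast is then positive too. What matters is whether it is still *smaller* than that of the spurious solutions.

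Later work leaves this question open. The identifiability analyses in [5, 17] assume exact orthogonality, and the robustness results of [6] concern mixings close to local isometries. Ghosh et al. [9] show that independent influences have small contrast when observations greatly outnumber sources, but their comparisons with spurious solutions assume zero true contrast. The ranking has been tested numerically on random networks with five sources. With orthogonal weights the truth usually wins up to moderate depth [10, 18]. With i.i.d. uniform weights, Sliwa et al. [18, App. A] observed that a learnt Darmois solution wins. We know of no earlier theorem establishing such a reversal for independent influences and non-Gaussian sources.

**Motivating example.** Let $n$ microphones record $n$ speakers through independent centred Gaussian gains of equal variance. Give each source the density proportional to $e^{-s^2/2}/\cosh s$, whose score is the super-Gaussian nonlinearity of extended Infomax [13]. Linear ICA identifies this model, and the cosine between two influences is of order $n^{-1/2}$. Yet with probability tending to one, the Darmois solution has at most $0.86$ times the contrast of the truth.

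**Our approach.** For non-Gaussian sources the Darmois solution is a nonlinear map built from $n$ nested conditional distributions. We follow one column of its Jacobian as the observations are revealed in turn. A quadratic energy of this column is a supermartingale. This fact is a conditional form of an identity of Kolesnikov [12, eq. (11)], and is closely related to the variational formula of Ball, Barthe and Naor [3]. We combine it with the observation that each new entry of the column is a conditional average of one random coordinate of a vector field, which is fixed before that coordinate is drawn.

**Contributions.**

- We make the Darmois theorem of [10] quantitative for well-conditioned log-concave densities, with dimension-free constants and the optimal exponent (§3).
- We prove the reversal for Gaussian influences and sources with $\kappa\le5/2$. We also determine the smallest possible limiting ratio of Darmois contrast to true contrast: it is $\log2$ for one Gaussian matrix and $\log(L+1)/L$ for a product of $L$ (§4.2).
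- We give a nonlinear example that whitening cannot repair (§4.3), and a reversal for the second family of spurious solutions treated in [10] (§4.4).

## 2 Background and preliminaries

### 2.1 The IMA contrast and spurious solutions

Let $x=f(s)\in\mathbb R^n$, where $f$ is a diffeomorphism and $s$ has independent components. The IMA contrast [10] is

$$
C(f)=\mathbb E_s\Big[\sum_{i=1}^n\log|\partial_if(s)|-\log|\det Df(s)|\Big]\ \ge 0 .
$$

It is unchanged by permutations and element-wise reparametrisations of the sources, so we omit the source density from the notation.

Write $F_j(\cdot\mid x_{<j})$ for the conditional distribution function of $x_j$. The *Darmois construction* maps $x$ to the independent uniform variables $u_j=F_j(x_j\mid x_{<j})$. Its inverse is the *Darmois solution* $f^{\mathrm D}$. Each of the $n!$ orderings of the observations gives one, and we use the natural ordering unless stated otherwise.

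For i.i.d. sources with distribution function $F$, put $\tau=F^{-1}\circ\Phi$, where $\Phi$ is the standard normal distribution function. For $R\in O(n)$, the map $a^R=\tau\circ R\circ\tau^{-1}$, with $\tau$ acting element-wise, preserves the source distribution. We call $f\circ a^R$ a *rotated-Gaussian solution* [10, 14].

We measure source recovery by the mean correlation coefficient (MCC). This is the average absolute Spearman correlation between estimated and true sources under the best matching. We measure dependence by the total correlation

$$
\mathrm{TC}(x)=\sum_j h(x_j)-h(x)=\sum_jI(x_j;x_{<j}),
$$

where $h$ is differential entropy and $I$ is mutual information.

### 2.2 Regular densities

**Definition 2.1.** A density $e^{-V}$ on $\mathbb R^n$ is *$\kappa$-regular* if $V$ is smooth, each of its derivatives of order at least two is bounded, and

$$
aI\preceq\nabla^2V\preceq bI\qquad\text{for some }a>0\text{ and }b=\kappa a .
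$$

Rotations preserve $\kappa$-regularity, and so does taking i.i.d. copies. The density in the motivating example is $2$-regular.

## 3 How large is the contrast of a Darmois solution?

Dependence of the observations implies $C(f^{\mathrm D})>0$ [10, §4.3]. Without further assumptions, this cannot be quantified in terms of total correlation. For example, take $x_2=z+\tanh(kx_1)$ with $x_1,z$ independent standard normals. As $k\to\infty$, the contrast $\frac12\mathbb E\log(1+k^2\operatorname{sech}^4kx_1)$ tends to zero, while the total correlation stays bounded away from zero. Regularity excludes this behaviour. Proofs of all numbered results are in the appendix.

**Theorem 3.1.** *If $x$ has a $\kappa$-regular density, then every Darmois solution satisfies*

$$
\frac{n}{72\kappa^4}\Big(\frac{\mathrm{TC}(x)}n\Big)^{3/2}\ \le\ C(f^{\mathrm D})\ \le\ \frac n2\log\kappa .
$$

*The exponent cannot be lowered. For each $\kappa>1$ there is a constant $K$ such that, in every even dimension, there are $\kappa$-regular densities with $\mathrm{TC}/n>0$ arbitrarily small and $C(f^{\mathrm D})\le Kn(\mathrm{TC}/n)^{3/2}$.*

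For well-conditioned linear mixings, the correct ranking therefore survives a true contrast that is a small multiple of $n$.

**Corollary 3.2.** *Let the sources be i.i.d. with a $\kappa$-regular non-Gaussian density. There is $\delta>0$, depending only on this density, with the following property. Suppose that $A$ has condition number at most $2$, that each of its normalised rows $\theta$ satisfies $\sum_k\theta_k^4\le\frac12$, and that $C(A)\le\delta n$. Then all Darmois solutions for $x=As$ satisfy $C(f^{\mathrm D})\ge C(A)+\delta n$.*

For example, draw $n$ standard Gaussian influences in $\mathbb R^{Mn}$ and express them in a uniformly random orthonormal basis of their span. The resulting matrix has uniformly distributed row directions, and its condition number tends to $(\sqrt M+1)/(\sqrt M-1)$ [19]. Since $C(A)\le n\log\operatorname{cond}(A)$, the corollary applies with high probability when $M$ is a large enough constant. We now turn to $M=1$, the setting of [10].

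## 4 Independent influences can reverse the ranking

Let $G_1,\dots,G_L$ be independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries, and set

$$
x=As,\qquad A=G_L\cdots G_1 . \tag{1}
$$

The source density does not depend on $A$. For $L=1$ the influences are independent and isotropic. For every fixed $L$ they are isotropic, with pairwise cosines of order $n^{-1/2}$.

Contrasts are now random variables through $A$. We write $o(n)$ for a term whose expected absolute value is $o(n)$, and $o_P(n)$ for a term which, divided by $n$, tends to zero in probability.

### 4.1 Intuition

Take $L=1$ and standard Gaussian sources. The Darmois solution is then equivalent to the Cholesky factor of $AA^\top$. This factor has the same absolute determinant as $A$ and the same sum of squared column norms.

The squared column norms of $A$ are all close to $1$, whereas those of the Cholesky factor decrease linearly from $2$ to $0$. Unequal numbers with a given sum have a smaller product, so the Cholesky factor has the smaller contrast.

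Gaussian sources are unidentifiable anyway, and principal component analysis even gives them a solution of zero contrast (cf. [8]). Our task is to show that the effect persists for a fixed non-Gaussian source distribution as $n$ grows.

### 4.2 Darmois solutions

Define

$$
\gamma=(\sqrt\kappa-1)^2,\qquad \Lambda=(L+1)\Big(1+\frac\gamma L\Big).
$$

**Theorem 4.1.** *Fix $L\ge1$ and $\kappa\ge1$, and consider the model (1).*

1. *The true solution has $C(A)=\frac n2L+o(n)$.*
2. *Suppose that the Darmois construction of $Qs$ is a $C^1$ diffeomorphism for every $Q\in O(n)$. Then $C(f^{\mathrm D})\ge\frac n2\log(L+1)-o(n)$.*
3. *If the source density is $\kappa$-regular, then $C(f^{\mathrm D})\le\frac n2\log\Lambda+o(n)$.*
4. *If the source density is $\kappa$-regular, then the Darmois components have expected MCC $O\big(\sqrt{\kappa\log n/n}\big)$.*

*The error terms are uniform over the source densities in question.*

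The law of $A$ is invariant under row permutations, so the theorem holds for each ordering of the observations. Markov's inequality then gives our main conclusion.

**Corollary 4.2.** *Let the source density be $\kappa$-regular and suppose that $\Lambda<e^L$. Fix $0<c<\frac12(L-\log\Lambda)$. With probability tending to one, all but a vanishing fraction of the $n!$ Darmois solutions satisfy*

$$
C(f^{\mathrm D})\le C(A)-cn\qquad\text{and}\qquad \mathrm{MCC}=o(1).
$$

*The condition $\Lambda<e^L$ holds for $L=1$ and $\kappa\le5/2$, for $L=2$ and $\kappa\le7$, and for every $\kappa$ once $L$ is large enough.*

The theorem also shows exactly how much of the guarantee in [10] survives. Parts 1 and 2 give

$$
C(f^{\mathrm D})\ \ge\ \frac{\log(L+1)}{L}\,C(A)-o(n).
$$

By part 3 with $\kappa\downarrow1$, no larger constant is valid, even for i.i.d. non-Gaussian sources. For independent Gaussian influences the optimal constant is thus $\log2\approx0.69$.

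### 4.3 A nonlinear mixing with white observations

Whitening would make the columns of the linear mixing (1) orthogonal. The next example shows that this remedy is specific to linear models.

**Theorem 4.3.** *Let $L=1$ and $n\ge3$. Let $s$ have a centred $\kappa$-regular product density, and add an independent source $s_0$ that is uniform on $(0,1)$. There are a deterministic smooth map $O:\mathbb R\to SO(n)$ and a scale $c=c(A)>0$ such that*

$$
f(s_0,s)=\big(cs_0,\ O(s_0)As\big)
$$

*has the following properties.*

1. *The covariance of the observations is a multiple of the identity.*
2. *At each point, the influences of $s_1,\dots,s_n$ are independent isotropic Gaussian vectors in $\{0\}\times\mathbb R^n$.*
3. *$C(f)\ge\frac n2-o_P(n)$, whereas the Darmois solution in the natural ordering has $C(f^{\mathrm D})\le\frac n2\log(2+2\gamma)+o_P(n)$ and expected MCC tending to zero.*

*In particular, the ranking is reversed with probability tending to one if $\kappa\le5/2$.*

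### 4.4 Rotated-Gaussian solutions

For the second family of spurious solutions, log-concavity is not needed. With $z$ standard normal, put

$$
\mu=\mathbb E\tau'(z),\qquad v=\operatorname{Var}\tau'(z),\qquad N=e^{2\mathbb E\log\tau'(z)}=\frac{e^{2h(s_1)}}{2\pi e}.
$$

**Theorem 4.4.** *Let $L=1$. Let the sources be i.i.d. with a continuous positive density such that $0<v<\infty$ and $N>0$. Let $\theta\in(0,1)$ solve $\theta^2/(1-\theta)=v/\mu^2$, and let the columns of $R$ be orthonormal eigenvectors of $A^\top A$. Then*

$$
C(A\circ a^R)\le\frac n2\Big(\log\frac{\mu^2}N+\theta-\log(1-\theta)\Big)+o_P(n),
$$

*and the MCC of this solution tends to zero in probability. The expression in parentheses is below $0.92$ for Laplace sources and below $0.65$ for logistic sources. In both cases the spurious solution beats the truth with probability tending to one.*

## 5 Discussion

**Consequences for learning.** All the solutions above reproduce the observed distribution exactly. Consider the population objective of [10], which is the log-likelihood minus $\lambda$ times the contrast. Whenever the ranking is reversed, this objective prefers a solution with vanishing MCC to the truth, for every $\lambda>0$. More data or a different choice of $\lambda$ cannot change that preference.

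**Pairwise and joint orthogonality.** Independent influences have squared cosines of order $1/n$, but there are of order $n^2$ pairs. The true contrast is therefore of order $n$, as is the Darmois contrast in our examples. Corollaries 3.2 and 4.2 show that either ranking can occur at this scale.

**Limitations.** The reversals are asymptotic, and they are compatible with identifiability under exact orthogonality. Our upper bound on the Darmois contrast does not cover uniform, Laplace or logistic sources, and we do not claim that the threshold $\kappa\le5/2$ is optimal. The results agree with the numerical observation in [18, App. A], but do not cover the networks used there. They compare values of the objective and do not describe what a particular optimiser will find.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

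[2] S. Artstein, K. Ball, F. Barthe, A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Relat. Fields* 129, 2004.

[3] K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119, 2003.

[4] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[5] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

[6] S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. arXiv:2503.15355.

[7] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[8] E. Cunningham, A. Cobb, S. Jha. Principal component flows. *ICML*, 2022.

[9] S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438.

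[10] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

[11] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.

[12] A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103.

[13] T.-W. Lee, M. Girolami, T. Sejnowski. Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources. *Neural Computation* 11, 1999.

[14] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[15] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[16] A. Rouault. Pathwise asymptotic behavior of random determinants in the uniform Gram and Wishart ensembles. arXiv:math/0509021.

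[17] M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385.

[18] J. Sliwa, S. Ghosh, V. Stimper, L. Gresele, B. Schölkopf. Probing the robustness of independent mechanism analysis for representation learning. arXiv:2207.06137.

[19] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

# APPENDIX

## Overview

- Appendix A states the published results that we use.
- Appendix B studies a single column of the Darmois Jacobian.
- Appendix C proves the results of §3.
- Appendix D proves the results of §4.

## A Standard results

**(F1)** If $aI\preceq\nabla^2V\preceq bI$, then the potentials of all marginals and conditionals of $e^{-V}$, in orthonormal coordinates, obey the same bounds. Moreover, $\operatorname{Var}\psi\le a^{-1}\mathbb E|\nabla\psi|^2$ for smooth $\psi$ [4].

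**(F2)** The increasing map from $N(0,1)$ to a density $e^{-W}$ on $\mathbb R$ with $W''\ge1$ is $1$-Lipschitz [7].

**(F3)** If $\pi$ is log-concave, then $\mathrm{KL}(\rho\|\pi)\le W_2(\rho,\pi)\big(\int|\nabla\log(\rho/\pi)|^2\rho\big)^{1/2}$, where $W_2$ is the quadratic Wasserstein distance [15].

**(F4)** Let $s_k$ be i.i.d., centred and of variance one, with $c\operatorname{Var}\psi(s_1)\le\mathbb E\psi'(s_1)^2$ for all smooth $\psi$. Let $D$ denote the entropy deficit relative to the standard normal. For a unit vector $\theta$ with $\alpha=\sum_k\theta_k^4$, one has [2]

$$
D(\theta\cdot s)\le\frac{\alpha}{c/2+(1-c/2)\alpha}\,D(s_1).
$$

**(F5)** A matrix with i.i.d. $N(0,1/n)$ entries factors as $BQ$, where $Q$ is Haar distributed on $O(n)$ and independent of the lower triangular *Bartlett factor* $B$. The entries of $B$ are independent. Those below the diagonal are $N(0,1/n)$, and $B_{jj}>0$ with $nB_{jj}^2\sim\chi^2_{n-j+1}$ [21].

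**(F6)** If $g$ is a centred Gaussian vector and $m$ is fixed, then $|g+m|$ stochastically dominates $|g|$ [1].

**(F7)** A mean-zero $\ell$-Lipschitz function on $S^{d-1}$, $d\ge2$, is sub-Gaussian with variance parameter $O(\ell^2/d)$ [20].

## B Columns of the Darmois Jacobian

Let $x$ have a $\kappa$-regular density $e^{-V}$, and let $e^{-V_j}$ be the density of $x_{\le j}$. We use the Gaussian parametrisation $T=f^{\mathrm D}\circ\Phi$ of the Darmois solution, so that $x=T(z)$ with $z\sim N(0,I)$. Define the normalised columns

$$
w^{(i)}=\partial_iT/\partial_iT_i ,
$$

viewed as functions of $x$. Since $DT$ is triangular,

$$
C(f^{\mathrm D})=\tfrac12\sum_i\mathbb E\log|w^{(i)}|^2. \tag{2}
$$

Fix $i$ and write $w=w^{(i)}$. Then $w_j=0$ for $j<i$ and $w_i=1$. Let $\rho_j$ be the conditional density of $x_j$ given $x_{<j}$. Differentiating $F_j(T_j\mid T_{<j})=\Phi(z_j)$ in $z_i$ gives

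$$
w_j=-\frac{w_{<j}\cdot\nabla_{x_{<j}}F_j}{\rho_j}\qquad(j>i). \tag{3}
$$

Thus $w_{\le j}$ is a function of $x_{\le j}$, determined by the law of $x_{\le j}$. Put

$$
r_j=|w_{\le j}|^2,\qquad Z_j=w_{\le j}^\top\,\nabla^2V_j\,w_{\le j}.
$$

By (F1), $ar_j\le Z_j\le br_j$. The second assertion of the next lemma is the conditional form of [12, eq. (11)] mentioned in §1.

**Lemma B.1.** *For $j>i$,*

$$
|w_j|\le\tfrac12(\kappa-1)|w_{<j}|\qquad\text{and}\qquad\mathbb E[Z_j\mid x_{<j}]\le Z_{j-1}.
$$

*Consequently $r_j\le\kappa^2r_{j-1}$ for $j>i$, and $\mathbb E[r_n\mid x_{\le j}]\le\kappa r_j$ for $j\ge i$.*

*Proof.* Condition on $x_{<j}$. Write $t=x_j$, $W=V_j$, $\rho=\rho_j$ and $\eta(t)=w_j$. A subscript $e$ denotes differentiation along the fixed vector $e=w_{<j}$. Set $g=W_e-\mathbb EW_e$. By (3),

$$
\rho(t)\eta(t)=\int_{-\infty}^tg\rho,\qquad\text{so}\qquad\eta'-W_t\eta=g. \tag{4}
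$$

The Hessian bounds give $|g'|=|W_{et}|\le\frac12(b-a)|e|$. With $\lambda=\frac12(\kappa-1)|e|$, the functions $\lambda W_t\pm g$ are therefore nondecreasing. They have mean zero, so their integrals against $\rho$ over $(-\infty,t]$ are nonpositive. These integrals equal $\rho(-\lambda\pm\eta)$, and hence $|\eta|\le\lambda$.

By (4), $\eta'$ grows at most linearly. Since $\rho$ has Gaussian tails, the following integrations by parts have no boundary terms. First, $\mathbb Eg^2=\int g(\rho\eta)'=-\mathbb E[\eta W_{et}]$. Differentiating the marginal density twice then gives

$$
Z_{j-1}=\mathbb EW_{ee}-\mathbb Eg^2=\mathbb E[W_{ee}+\eta W_{et}].
$$

Second, differentiating (4) gives $(\rho\eta')'=\rho(W_{tt}\eta+W_{et})$. Multiplying by $\eta$ and integrating yields

$$
-\mathbb E\eta'^2=\mathbb E[W_{tt}\eta^2+\eta W_{et}].
$$

Adding the two identities shows that $\mathbb E[Z_j\mid x_{<j}]=Z_{j-1}-\mathbb E\eta'^2$. The two consequences follow from $1+(\kappa-1)^2/4\le\kappa^2$ and $ar_j\le Z_j\le br_j$. ∎

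The next lemma describes how $w_j$ depends on the direction of the $j$th observation.

**Lemma B.2.** *Let $s$ have a $\kappa$-regular density, let $i<j$, and fix orthonormal vectors $q_1,\dots,q_{j-1}$. There is a positive semidefinite operator $\Xi$ on their orthogonal complement, depending measurably on them, with $\operatorname{tr}\Xi\le\gamma$ and the following property. For every orthogonal $Q$ whose rows begin $q_1,\dots,q_{j-1},q_j$, the column $w=w^{(i)}$ associated with $Qs$ satisfies*

$$
\mathbb E_s\,w_j^2\le q_j^\top\Xi\,q_j .
$$

*Proof.* Complete $q_1,\dots,q_{j-1}$ to an orthonormal basis by a fixed measurable rule, and let $y$ be the coordinates of $s$ in that basis. Let $V$ be the potential of $y$ and $H=\nabla^2V$. Write the $i$th normalised Darmois column of $y$ as $\tilde w=e+\xi$, where $e$ consists of the first $j-1$ coordinates and $\xi$ of the rest.

By (3), $e$ agrees with $w_{<j}$ for every $Q$ in the statement. By Lemma B.1, $\xi$ is bounded. We take $\Xi=\mathbb E[\xi\xi^\top]$.

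Write $\mathbb E'$ for expectation given $y_{<j}$, and let $\psi(y_{\ge j})$ be smooth and Lipschitz. If $T$ is the Darmois solution of $y$ in Gaussian coordinates, then $\mathbb E'\psi$ is the integral of $\psi(T_{\ge j}(z))$ over $z_{\ge j}$. Differentiate in $z_i$ and divide by $\partial_iT_i$, which depends only on $z_{\le i}$. This gives

$$
\mathbb E'[\xi\cdot\nabla\psi]=\partial_e\mathbb E'\psi=-\operatorname{Cov}(\partial_eV,\psi\mid y_{<j}). \tag{5}
$$

*The bound on $w_j$.* Apply (5) with $\psi=\chi(q_j\cdot s)$, where $\chi\in C_c^\infty(\mathbb R)$. By (3), $\partial_e\mathbb E'\psi$ also equals $\mathbb E'[w_j\,\chi'(q_j\cdot s)]$. Hence $w_j-\mathbb E'[q_j\cdot\xi\mid q_j\cdot s]$, multiplied by the conditional density of $q_j\cdot s$, is constant. This product is integrable, so it is zero. Jensen's inequality now gives

$$
\mathbb Ew_j^2\le\mathbb E(q_j\cdot\xi)^2=q_j^\top\Xi q_j.
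$$

*The bound on the trace.* Apply (5) with $\psi=\partial_eV$, holding $y_{<j}$ and $e$ fixed. We obtain

$$
Z_{j-1}=\mathbb E'[e^\top He]-\operatorname{Var}(\partial_eV\mid y_{<j})=\mathbb E'[e^\top H\tilde w].
$$

Lemma B.1 also gives $\mathbb E'[\tilde w^\top H\tilde w]\le Z_{j-1}$. From $(H-aI)(bI-H)\succeq0$ and $|H\tilde w-\sqrt{ab}\,e|^2\ge0$ we get

$$
|H\tilde w|^2+ab|\tilde w|^2\le(a+b)\,\tilde w^\top H\tilde w,\qquad |H\tilde w|^2+ab|e|^2\ge2\sqrt{ab}\;e^\top H\tilde w .
$$

Subtract, use $|\tilde w|^2=|e|^2+|\xi|^2$, and take expectations:

$$
ab\,\mathbb E|\xi|^2\le(\sqrt b-\sqrt a)^2\,\mathbb EZ_{j-1}.
$$

Finally $\mathbb EZ_{j-1}\le\mathbb EZ_i\le b$, so $\operatorname{tr}\Xi=\mathbb E|\xi|^2\le(\sqrt\kappa-1)^2$. ∎

## C Proofs for §3

### C.1 Proof of Theorem 3.1

Regularity and total correlation do not depend on the ordering, so it suffices to treat the natural one. The upper bound follows from (2), Jensen's inequality and $\mathbb Er_n\le\kappa$. For the lower bound, rescale $x$ so that $a=1$ and $b=\kappa$.

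**Step 1: removing the logarithm.** Fix a column, and let $\sigma$ be the first $j$ with $r_j>2$. If there is no such $j$, then $r_n-1\le\log r_n/\log2$. Otherwise $r_\sigma\le2\kappa^2$, and Lemma B.1 gives

$$
\mathbb E[r_n;\sigma\le n]\le2\kappa^3\,\mathbb P(\sigma\le n)\le\frac{2\kappa^3}{\log2}\,\mathbb E[\log r_n;\sigma\le n].
$$

Thus $\mathbb E(r_n-1)\le3\kappa^3\,\mathbb E\log r_n$. By (F1) and (F2), $\partial_iT_i\le1$. Summing over the columns and using (2),

$$
\sum_{i<j}\mathbb E(\partial_iT_j)^2\le6\kappa^3\,C(f^{\mathrm D}). \tag{6}
$$

**Step 2: a transport bound.** Fix $j$. Let $\rho=e^{-W}$ be the conditional density of $x_j$ given $x_{<j}$, and let $\pi=e^{-U}$ be its marginal density. Put $\Delta_j=\mathbb E\,W_2^2(\rho,\pi)$. We couple the two laws by replacing $z_{<j}$ with an independent copy inside $T_j$. The Gaussian Poincaré inequality then gives

$$
\Delta_j\le2\,\mathbb E\operatorname{Var}(T_j\mid z_j)\le2\sum_{i<j}\mathbb E(\partial_iT_j)^2. \tag{7}
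$$

**Step 3: from transport to information.** Put $I_j=I(x_j;x_{<j})$, $\psi=\sqrt{\rho/\pi}$ and $J_j=4\,\mathbb E\int\psi'^2\pi$. By (F3) and Cauchy–Schwarz, $I_j^2\le\Delta_jJ_j$. Integration by parts gives

$$
J_j=-4\,\mathbb E\int(\psi-1)(\psi''-U'\psi')\,\pi,
$$

and direct differentiation gives

$$
\frac{\psi''-U'\psi'}{\psi}=\frac{U''-W''}2+\frac{W'^2-U'^2}4 .
$$

Under the law of $x$ we have $\mathbb EW'^4=3\mathbb E[W'^2W'']\le3\kappa\,\mathbb EW''\le3\kappa^2$, and the same bound holds for $U$. The last display therefore has $L^2$ norm at most $(1+\sqrt3)\kappa/2$ under that law.

Also $\mathbb E\int(\psi-1)^2\pi\le I_j$, because the squared Hellinger distance is at most the relative entropy. Cauchy–Schwarz now yields $J_j\le6\kappa\sqrt{I_j}$, and hence $I_j^{3/2}\le6\kappa\Delta_j$. Together with (6) and (7), this gives

$$
n\Big(\frac{\mathrm{TC}}n\Big)^{3/2}\le\sum_jI_j^{3/2}\le72\kappa^4\,C(f^{\mathrm D}).
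$$

**Step 4: sharpness.** Fix a nonzero $\chi\in C_c^\infty(\mathbb R)$, and let $\phi=\Phi'$. For $k\ge1$, take $x_1\sim N(0,1)$ and

$$
F_2(x_2\mid x_1)=\Phi(x_2)+\varepsilon k^{-3}\sin(x_1)\,\chi(x_2)\sin(kx_2).
$$

The joint density is $\phi(x_1)\phi(x_2)(1+g_k)$, where $g_k$ and its first two derivatives are $O(\varepsilon)$ uniformly in $k$. It is therefore $\kappa$-regular for a small fixed $\varepsilon=\varepsilon(\kappa)$.

Both marginals are standard normal, because $\sin x_1$ has mean zero. Hence $\mathrm{TC}\asymp\iint g_k^2\,\phi(x_1)\phi(x_2)\asymp k^{-4}$ as $k\to\infty$. By (3), $w^{(1)}_2=O(k^{-3})$ uniformly, so $C(f^{\mathrm D})=O(k^{-6})$. Taking $n/2$ independent copies multiplies both quantities by $n/2$. ∎

### C.2 Proof of Corollary 3.2

Standardise the sources, and let $D=D(s_1)>0$. The Cramér–Rao inequality gives $b\ge1$, so (F4) applies with $c=1/\kappa\le a$. Let $\theta_j$ be the normalised rows of $A$. Hadamard's inequality and (F4) give

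$$
\mathrm{TC}(As)\ge\sum_j\big(h(\theta_j\cdot s)-h(s_1)\big)\ge\frac{nD}{2\kappa+1}.
$$

The density of $As$ is $4\kappa$-regular. Theorem 3.1 therefore gives $C(f^{\mathrm D})\ge2\delta n$, where

$$
\delta=\frac1{144(4\kappa)^4}\Big(\frac D{2\kappa+1}\Big)^{3/2}.
$$

Since $C(A)\le\delta n$, the claim follows. ∎

## D Proofs for §4

Put $d_j=n-j+1$ and $t_j=d_j/n$. Unless stated otherwise, $K$ denotes constants that depend only on $L$ and $\kappa$.

### D.1 Separating the triangular factor

By (F5), $G_L=B_LQ_L$. The matrix $Q_LG_{L-1}$ is again Gaussian and is independent of $G_L$, so we can repeat the factorisation. We obtain

$$
A=BQ,\qquad B=B_L\cdots B_1,
$$

where the Bartlett factors $B_l$ and the Haar matrix $Q$ are all independent.

The matrix $B$ is lower triangular with positive diagonal, so $As$ and $Qs$ have the same Darmois components. From now on $w^{(i)}$ denotes the normalised columns for $Qs$. These do not depend on $B$, and

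$$
2C(f^{\mathrm D})=\sum_i\mathbb E_s\log\frac{|Bw^{(i)}|^2}{B_{ii}^2}. \tag{8}
$$

Since $\log(\chi_d^2/d)$ has $L^2$ norm $O(d^{-1/2})$,

$$
\big\|\log(B_{ii}^2/t_i^L)\big\|_{L^2}\le Kd_i^{-1/2},\qquad\text{and so}\qquad\sum_i\log(B_{ii}^2/t_i^L)=o(n). \tag{9}
$$

**Lemma D.1.** *For every fixed $w\in\mathbb R^n$,*

$$
\mathbb E\,\Big|\,|Bw|^2-(L+1)\sum_jt_j^Lw_j^2\Big|\le Kn^{-1/2}|w|^2 .
$$

*Proof.* For one factor $B_l$ and an integer $0\le p<L$, put $S=\sum_jt_j^p(B_lw)_j^2$. Then

$$
\mathbb ES=\sum_kw_k^2\Big(t_k^{p+1}+\frac1n\sum_{j>k}t_j^p\Big)=\frac{p+2}{p+1}\sum_kt_k^{p+1}w_k^2+O(|w|^2/n).
$$

The coordinates $(B_lw)_j$ are independent. Each is the sum of $(B_l)_{jj}w_j$ and an independent $N(0,|w_{<j}|^2/n)$ variable. Its square thus has variance at most $K(w_j^2|w|^2/n+|w|^4/n^2)$, so $\operatorname{Var}S\le K|w|^4/n$.

Apply these estimates conditionally, first to $B_L$ with $p=0$, then to $B_{L-1}$ with $p=1$, and so on. Each error has expectation at most $Kn^{-1/2}|w|^2$, because $\mathbb E|B_lu|^2\le2|u|^2$ for every fixed $u$. The leading factors multiply to $\prod_{p<L}\frac{p+2}{p+1}=L+1$. ∎

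### D.2 Proof of Theorem 4.1

**Part 1.** This computation is classical; see [16] for $L=1$. Each squared column norm of $A$ is a product of $L$ independent $\chi_n^2/n$ variables, so the logarithms of the column norms sum to $o(n)$. By (9),

$$
2\log|\det A|=L\log(n!/n^n)+o(n)=-Ln+o(n).
$$

**Part 2.** Fix $w=e_i+w'$ with $w'$ supported on indices greater than $i$. Condition on all entries of the factors $B_l$ except those below the diagonal in column $i$. Then $B_{ii}$ and $Bw'$ are fixed. The vector $(Be_i)_{>i}$ is linear in the remaining entries, so it is a centred Gaussian. By (F6),

$$
\mathbb E\log_+\frac{(L+1)t_i^L}{|Bw|^2}\le\mathbb EY_i,\qquad\text{where}\quad Y_i=\log_+\frac{(L+1)t_i^L}{|Be_i|^2}.
$$

Since $|Be_i|\ge B_{ii}$, (9) bounds $\mathbb EY_i^2$ uniformly. By Lemma D.1, $Y_i\to0$ in probability, uniformly over $t_i\ge\delta$ for any fixed $\delta>0$. Hence $\sum_i\mathbb EY_i=o(n)$. Apply this with $w=w^{(i)}$, conditionally on $Q$ and $s$, and combine it with (8) and (9).

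**Part 3.** Fix $i$ and write $w=w^{(i)}$. Reveal the rows $q_1,q_2,\dots$ of $Q$ in order, and let $\Xi_j$ be the operator from Lemma B.2. Given $q_{<j}$, the row $q_j$ is uniform on the unit sphere of a $d_j$-dimensional space. Therefore

$$
X_j=q_j^\top\Xi_jq_j-\operatorname{tr}\Xi_j/d_j
$$

are martingale differences, with

$$
\mathbb EX_j^2\le\mathbb E\,\frac{(\operatorname{tr}\Xi_j)^2+2\operatorname{tr}\Xi_j^2}{d_j(d_j+2)}\le\frac{3\gamma^2}{d_j^2}.
$$

Using $\sum_{j>i}t_j^L/d_j\le t_i^L/L$, we obtain

$$
\sum_jt_j^L\,\mathbb E_sw_j^2\le\Big(1+\frac\gamma L\Big)t_i^L+\sum_{j>i}t_j^LX_j .
$$

The last sum has variance at most $3\gamma^2/n$, because $t_j^L/d_j\le1/n$.

Now apply Lemma D.1 conditionally on $Q$ and $s$, recalling that $\mathbb E_s|w|^2\le\kappa$. This gives

$$
\mathbb E_s|Bw^{(i)}|^2\le\Lambda t_i^L+\varepsilon_i,\qquad\varepsilon_i\ge0,\qquad\mathbb E\varepsilon_i\le Kn^{-1/2}.
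$$

By (8), (9) and Jensen's inequality,

$$
2C(f^{\mathrm D})\le n\log\Lambda+\sum_i\log(1+\varepsilon_it_i^{-L})+o(n).
$$

The sum is nonnegative. By Jensen's inequality again, its expectation is at most $n\int_0^1\log(1+Kn^{-1/2}t^{-L})\,dt$, which is $o(n)$ by dominated convergence.

**Part 4.** Let $\bar s_k$ be $s_k$ transformed by its own distribution function. The Spearman correlation of $u_i$ and $s_k$ is $S_{ik}=12\operatorname{Cov}(u_i,\bar s_k)$. Fix $q_{<i}$ and regard $S_{ik}$ as a function of $q=q_i$. It is odd, because replacing $q$ by $-q$ replaces $u_i$ by $1-u_i$.

Move $q$ along a great circle at unit speed. Write $\mathbb E'$ for expectation given $(Qs)_{<i}$, and $\rho$ for the corresponding conditional density of $q\cdot s$. Differentiating the conditional distribution function gives

$$
\dot u_i=\rho(q\cdot s)\,\big(\dot q\cdot s-\mathbb E'[\dot q\cdot s\mid q\cdot s]\big).
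$$

By (F1), $(-\log\rho)''\le b$, which implies $\rho\le\sqrt{b/2\pi}$. Also by (F1), the second factor has $L^2$ norm at most $a^{-1/2}$. Thus $S_{ik}$ is $O(\sqrt\kappa)$-Lipschitz in $q$.

By (F7), $\mathbb E\max_k|S_{ik}|=O(\sqrt{\kappa\log n/d_i})$; for $d_i=1$ this bound is trivial. The claim follows because $\mathrm{MCC}\le\frac1n\sum_i\max_k|S_{ik}|$. ∎

### D.3 Proof of Theorem 4.3

**Construction.** Let $\Gamma$ be the group of signed permutation matrices of determinant one. For $n\ge3$ and symmetric $M$, the average of $gMg^\top$ over $g\in\Gamma$ is $(\operatorname{tr}M/n)I$.

For each $g'\in\Gamma$, choose a smooth path $\omega_{g'}:[0,1]\to SO(n)$ from $I$ to $g'$ that is constant near its endpoints. Take an Euler circuit of the complete directed graph on $\Gamma$, including loops. Assign its edges, in order, to $|\Gamma|^2$ equal subintervals of $[0,1]$. On the interval of the edge $(g,gg')$, let $O$ remain at $g$ for a fraction $1-\delta$ of the time and then traverse $g\omega_{g'}$. Extend $O$ periodically.

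The law of $O(s_0)$ is invariant under left multiplication by $\Gamma$. Hence $O(s_0)As$ has covariance $\sigma^2I$, where $\sigma^2=\operatorname{tr}\operatorname{Cov}(As)/n$. It is uncorrelated with $s_0$ because $s$ is centred. Taking $c^2=12\sigma^2$ proves part 1. Part 2 holds because $O(t)A$ has the law of $A$ for each $t$.

**Contrasts.** The Jacobian of $f$ is block triangular, and its first column has norm at least $c$. Thus $C(f)\ge C(A)=n/2+o(n)$.

Let $f_t^{\mathrm D}$ be the Darmois solution for $O(t)As$. Then $f^{\mathrm D}(t,u)=(ct,f_t^{\mathrm D}(u))$, so

$$
C(f^{\mathrm D})=\int_0^1C(f_t^{\mathrm D})\,dt+\tfrac12\,\mathbb E_{t,u}\log\big(1+|\partial_tf_t^{\mathrm D}(u)|^2/c^2\big). \tag{10}
$$

By Theorem 4.1 and Fubini's theorem, the first term is at most $\frac n2\log(2+2\gamma)+o(n)$, uniformly in $\delta$.

For the second term, fix $n$ and $A$; constants in this paragraph and the next may depend on both. Along one path $g\omega_{g'}(\vartheta)$, let $\dot x$ be the $\vartheta$-derivative of the Darmois solution at fixed $u$. Differentiating $F_j(x_j\mid x_{<j})=u_j$ gives

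$$
|\dot x_j|\le|\partial_\vartheta F_j|/\rho_j+K|\dot x_{<j}|.
$$

Here we used the first bound in Lemma B.1, whose proof applies to any direction $e$.

The score $\partial_\vartheta\log p_\vartheta(x)$ grows at most quadratically in $x$, so it is bounded in $L^2$ uniformly in $\vartheta$. The same holds for $\ell_j=\partial_\vartheta\log\rho_j$, which is a difference of two conditional expectations of that score. Since $\ell_j$ has conditional mean zero, $|\partial_\vartheta F_j|$ is bounded by the integral of $|\ell_j|\rho_j$ over either tail. We use the lower tail below the conditional mean and the upper tail above it, and obtain

$$
\mathbb E\big[|\partial_\vartheta F_j|/\rho_j\big]\le\mathbb E\big[\,|\ell_j|\,\big|x_j-\mathbb E[x_j\mid x_{<j}]\big|\,\big]\le K .
$$

By induction, $\mathbb E|\dot x|\le K$. The transitions occupy a set of measure $\delta$ and are traversed at speed $|\Gamma|^2/\delta$. The second term of (10) is therefore at most $\delta\log(1+K/\delta)$.

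This bound tends to zero with $\delta$ for almost every $A$. We can thus choose a deterministic $\delta=\delta_n$ for which the second term is at most $1$ with probability at least $1-1/n$.

**Correlations.** For $i,k\ge1$, the Spearman correlation of $u_i$ and $s_k$ is the average over $t$ of its values for the mixings $O(t)A$. These $u_i$ are independent of $s_0$, and $u_0$ contributes at most $1/(n+1)$ to the MCC. The estimate in part 4 of Appendix D.2 completes the proof. ∎

### D.4 Proof of Theorem 4.4

In Gaussian coordinates the solution is $z\mapsto A\tau(Rz)$. Its Jacobian is $ADR$, where $D$ is diagonal with i.i.d. entries distributed as $\tau'(z_1)$.

Let $R_i$ be the $i$th column of $R$, with eigenvalue $\lambda_i$. Put $m_n=\max_k|Ae_k|^2$, which tends to $1$ in probability. Then

$$
\mathbb E_z|ADR_i|^2=\mu^2\lambda_i+v\sum_kR_{ki}^2|Ae_k|^2\le\mu^2\lambda_i+vm_n .
$$

Jensen's inequality and $2\log|\det A|=-n+o(n)$ give

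$$
\frac2nC(A\circ a^R)\le\frac1n\sum_i\log(\mu^2\lambda_i+vm_n)+1-\log N+o_P(1).
$$

The empirical law of the $\lambda_i$ converges to the Marchenko–Pastur law $\nu$ on $[0,4]$, and $\max_i\lambda_i\to4$. For $y>0$, the Stieltjes transform of $\nu$ is [19]

$$
\int\frac{d\nu(\lambda)}{\lambda+y}=\frac{\sqrt{y^2+4y}-y}{2y}.
$$

At $y=\theta^2/(1-\theta)$ this equals $(1-\theta)/\theta$. Integrating in $y$ and matching the behaviour as $y\to\infty$ yields

$$
\int\log(\mu^2\lambda+v)\,d\nu(\lambda)=\log\mu^2+\theta-\log(1-\theta)-1 . \tag{11}
$$

This proves the bound on the contrast.

The Gaussianised estimated and true sources are jointly normal with correlations $R_{ki}$. Their Spearman correlations are therefore $\frac6\pi\arcsin(R_{ki}/2)$. Each $R_i$ is uniform on the sphere up to sign, so $\max_{k,i}|R_{ki}|\to0$ in probability. The MCC thus tends to zero.

For the two examples, note that the left side of (11) increases with $\mu^2$ and with $v$, so we may substitute upper bounds for both. Gaussian integration by parts gives $\mu^2=(\mathbb E[z\tau(z)])^2\le\operatorname{Var}s_1$.

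Let $\zeta=\phi/(1-\Phi)$ be the Gaussian hazard rate, which satisfies $0<\zeta'<1$. The standard Laplace law has $\tau'(z)=\zeta(|z|)$, and the standard logistic law has $\tau'(z)=\zeta(z)+\zeta(-z)$. Both are $1$-Lipschitz functions of $|z|$, so $v\le\operatorname{Var}|z|=1-2/\pi$. Substituting these bounds gives the following values.

| Source | $\operatorname{Var}s_1$ | $N$ | $\theta$ at most | $\log(\operatorname{Var}s_1/N)+\theta-\log(1-\theta)$ at most |
|---|---|---|---|---|
| Laplace | $2$ | $2e/\pi$ | $0.345$ | $0.145+0.345+0.424<0.92$ |
| Logistic | $\pi^2/3$ | $e^3/(2\pi)$ | $0.282$ | $0.029+0.282+0.332<0.65$ |

Both values are below $1$, while $C(A)=n/2+o(n)$ by Theorem 4.1. ∎
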